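# A Cofactor Proof of the Two-Armed-Bandit Theorem for Time-Invariant Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—A short, self-contained proof is given of the Cover–Hellman solution of the two-armed-bandit problem with a time-invariant, possibly randomized, $m$-state memory. Two known distributions are assigned to two experiments in an unknown order. Let $l$ be the essential supremum of their likelihood ratio and its reciprocal. For equal priors and finite $l$, the supremum of the long-run proportion of uses of the preferred experiment is $l^{m-1}/(l^{m-1}+1)$. The proof also covers arbitrary priors, infinite $l$, and the optimal operating characteristic.

The upper bound comes from the linearity of a cofactor in each of its $m-1$ rows. It requires no ordering of the states, no balance of flows, and no separate treatment of reducible automata. The machines that approach the bound are essentially those of Cover and Hellman.

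## I. Introduction

A gambler holds two coins. He knows the two biases but not which coin is the better one, and between tosses he can remember only one of $m$ symbols. How often, in the long run, can he toss the better coin? Cover and Hellman [1] answered this question for arbitrary outcome distributions. The purpose of this paper is to prove their theorem more simply.

To be precise, let $\mathcal P_0$ and $\mathcal P_1$ be probability measures on an arbitrary measurable space. Under hypothesis $H_h$, $h=0,1$, which has prior probability $\pi_h$, each use of experiment $A$ gives an independent draw from $\mathcal P_h$, and each use of $B$ gives one from $\mathcal P_{1-h}$. The experiments $e_n$, outcomes $Y_n$, and memory states $T_n$ obey

$$e_n=e(T_{n-1}),\qquad T_n=f(T_{n-1},e_n,Y_n),\qquad T_n\in\{1,\dots,m\}. \tag{1}$$

The rules $e$ and $f$ may use fresh randomization, but they may not depend on $n$. A trial is a success if it draws from $\mathcal P_0$, that is, if it uses $A$ under $H_0$ or $B$ under $H_1$. Let $r_h$ be the expected limiting proportion of successes under $H_h$. The problem is to find the supremum of

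$$r=\pi_0r_0+\pi_1r_1. \tag{2}$$

If $m=1$ or $\mathcal P_0=\mathcal P_1$, the sequence of experiments has the same law under both hypotheses. Then $r_0+r_1=1$, and the optimum is $\max\{\pi_0,\pi_1\}$. From now on, assume $m\ge2$ and $\mathcal P_0\ne\mathcal P_1$.

The difficulty is in the upper bound, which must hold for every automaton. The idea used here is that discounted state frequencies are, by Cramer's rule, nonnegative combinations of cofactors divided by a determinant. The determinant cancels from the odds of choosing $A$. Each cofactor involves $m-1$ rows, and changing the hypothesis costs at most one likelihood ratio per row. Section III proves the bound in this way, and Section IV shows that it is sharp.

## II. History of the Problem

Robbins posed the two-armed-bandit problem [2] and later restricted the player to remembering a fixed number of recent trials [3]. Cover [4] showed that, for coins, finite memory costs nothing in the limit if the rule may vary with time. The time-invariant problem (1) was solved in [1].

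The upper bound in [1] rests on two arguments taken from the companion paper on hypothesis testing [5]. The first treats irreducible automata. It sorts the states by their stationary likelihood ratios and bounds each successive gap by balancing the flow across a cut. The second is a separate analysis showing that reducible automata do no better. The survey of Berg, Ordentlich, and Shayevitz [6] follows the same route, and the recent work of Managoli and Prabhakaran [7] quotes the bound from [5].

Another route is through spanning-tree formulas for Markov chains, given by Shubert [8] and applied to finite-memory estimation by Leighton and Rivest [9]. The bound can be read from the general form of such a formula. The work then lies in proving that formula, including its reducible case.

The tools used below also have a history. The positivity of the determinant in Theorem 1 is due to Minkowski. Theorem 1 itself is known in substance. Alfa, Xue, and Ye [10] proved relative perturbation bounds for the same cofactors, and the monotonicity follows from their forest expansion [11]. O'Cinneide [12] gave related bounds for stationary distributions. Splitting a row by linearity is a familiar step in proofs of the matrix-tree theorem [13]. Aaronson and Drucker [14], following Aaronson and Watrous, combined discounting with Cramer's rule to show that an automaton's acceptance probability is a rational function of a coin's bias. Wilson [15] studied finite memory with geometric stopping, which is a form of discounting.

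The contribution here is the observation that discounting and one expansion by rows suffice to replace both arguments of [5], with no tree formula. None of the results just cited is assumed.

## III. An Upper Bound for Finite-State Machines

A machine is specified by a row vector $\sigma$ of initial probabilities, the probabilities $\alpha_i$ and $\beta_i=1-\alpha_i$ of choosing $A$ and $B$ in state $i$, and the probabilities $p_{ij}(e,y)$, measurable in $y$, of moving from $i$ to $j$ after observing $(e,y)$. Regard $\alpha$ and $\beta$ as column vectors. Under $H_h$ the memory is a Markov chain with transition matrix

$$(Q_h)_{ij}=\alpha_i\int p_{ij}(A,y)\,d\mathcal P_h(y)+\beta_i\int p_{ij}(B,y)\,d\mathcal P_{1-h}(y). \tag{3}$$

Inequalities between vectors or matrices are understood entry by entry.

*Definitions*

Let

$$l=\sup_C\ \max\left\{\frac{\mathcal P_0(C)}{\mathcal P_1(C)},\frac{\mathcal P_1(C)}{\mathcal P_0(C)}\right\}\in(1,\infty],\qquad K=l^{m-1}, \tag{4}$$

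where $C$ ranges over events with $\mathcal P_0(C)+\mathcal P_1(C)>0$. If $l$ is finite, each measure is at most $l$ times the other, so (3) gives

$$Q_0\le lQ_1,\qquad Q_1\le lQ_0. \tag{5}$$

Call an $m\times m$ matrix *dominant* if every row has a positive sum and nonpositive off-diagonal entries. Write $\operatorname{adj}M$ for the transposed matrix of cofactors of $M$.

*Theorem 1*

If $M$ and $N$ are dominant, then $\det M>0$ and

$$0\le\operatorname{adj}M\le\operatorname{adj}(M+N). \tag{6}$$

*Proof:* Write $M=c(I-R)$, where $c>0$ is the largest diagonal entry of $M$. Then $R\ge0$ has row sums less than 1, so $\sum_{n\ge0}(tR)^n$ inverts $I-tR$ for $0\le t\le1$. Thus $\det(I-tR)$, which equals 1 at $t=0$, never vanishes on this interval. Hence $\det M>0$ and $\operatorname{adj}M=(\det M)M^{-1}\ge0$.

A cofactor of $M+N$ is linear in each of its $m-1$ rows. It is therefore the sum of the corresponding cofactors of $2^{m-1}$ matrices, each row of which comes from $M$ or from $N$. (Take the deleted row from $M$.) These matrices are all dominant, so every term is nonnegative. One of the matrices is $M$. ∎

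*Theorem 2*

If $l<\infty$, every $m$-state machine, with any initial distribution, satisfies

$$r_0r_1\le K^2(1-r_0)(1-r_1). \tag{7}$$

*Proof:* Fix $0<z<1$. The matrices $M_h=I-zQ_h$ are dominant. So is $lM_1-M_0$, because its row sums are $(l-1)(1-z)$ and its off-diagonal entries are nonpositive by (5). Theorem 1 gives

$$\operatorname{adj}M_0\le\operatorname{adj}(lM_1)=K\operatorname{adj}M_1, \tag{8}$$

and the same holds with 0 and 1 exchanged. The discounted state frequencies are

$$\mu_h=(1-z)\sum_{n\ge0}z^n\sigma Q_h^n=c_h\,\sigma\operatorname{adj}M_h,\qquad c_h=\frac{1-z}{\det M_h}>0. \tag{9}$$

Hence $\mu_0\alpha\le K(c_0/c_1)\,\mu_1\alpha$ and $\mu_1\beta\le K(c_1/c_0)\,\mu_0\beta$. Multiplying,

$$(\mu_0\alpha)(\mu_1\beta)\le K^2(\mu_0\beta)(\mu_1\alpha). \tag{10}$$

As $z\uparrow1$, the four factors in parentheses tend to $r_0$, $r_1$, $1-r_0$, and $1-r_1$, respectively. ∎

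*Remark 1*

The last step uses only textbook facts. The pairs $(T_{n-1},e_n)$ form a finite Markov chain, so the proportion of uses of $A$ converges almost surely. By bounded convergence, its expected limit under $H_h$ is the Cesàro limit of $\sigma Q_h^n\alpha$. A Cesàro limit is also an Abel limit. The same applies to $B$, and no irreducibility or aperiodicity is needed.

*Theorem 3*

Every $m$-state machine satisfies $r\le r^*$, where $r^*=1$ if $l=\infty$, and for finite $l$

$$r^*=\begin{cases}\dfrac{K^2-2K\sqrt{\pi_0\pi_1}}{K^2-1},&\text{if }K^2\min\{\pi_0,\pi_1\}>\max\{\pi_0,\pi_1\},\\[2ex] \max\{\pi_0,\pi_1\},&\text{otherwise.}\end{cases} \tag{11}$$

For finite $l$ and equal priors, $r^*=l^{m-1}/(l^{m-1}+1)$.

*Proof:* Assume $l<\infty$ and, by symmetry, $\pi_0\ge\pi_1$. Put $x_h=K^2-(K^2-1)r_h\in[1,K^2]$. Then

$$x_0x_1-K^2=(K^2-1)\left[K^2(1-r_0)(1-r_1)-r_0r_1\right],$$

so (7) says that $x_0x_1\ge K^2$. Therefore

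$$K^2-(K^2-1)r=\pi_0x_0+\pi_1x_1\ \ge\ \pi_0x_0+\frac{\pi_1K^2}{x_0}\ \ge\ 2K\sqrt{\pi_0\pi_1}. \tag{12}$$

This proves the first case. In the second case, $\pi_0x+\pi_1K^2/x$ is nondecreasing for $x\ge1$. Using its value at $x=1$ in (12) gives $r\le\pi_0$. ∎

*Remark 2*

In the first case of (11), equality holds throughout (12) at $x_0=K\sqrt{\pi_1/\pi_0}$ and $x_1=K\sqrt{\pi_0/\pi_1}$, both of which lie in $(1,K^2)$. Thus $r^*$ is the value of (2) at a point of the open unit square where (7) is an equality.

*Remark 3*

Equation (50) of [1] prints the bound as the maximum of $\pi_0$, $\pi_1$, and the fraction in (11). That bound follows from Theorem 3. The fraction is never smaller than either prior, however, so the explicit case distinction is needed for sharpness. The second case is the degenerate situation described in [1].

## IV. An ε-Optimal Class of Automata

The machine is the counter of [1], with end states that are rarely left. An acceptance probability is attached to its moves, so that one calculation covers both directions of the likelihood ratio, whether or not $l$ is finite or attained.

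*Theorem 4*

For each $k>0$ there are $m$-state machines for which $(r_0,r_1)$ is arbitrarily close to

$$\left(\frac{K}{K+k},\ \frac{kK}{kK+1}\right), \tag{13}$$

read as $(1,1)$ if $l=\infty$. Consequently $\sup r=r^*$.

*Proof:* Take an event $C$ with $\mathcal P_0(C)\ne\mathcal P_1(C)$, and call these two probabilities $u>d\ge0$. By (4), $d/u$ can be made arbitrarily close to $1/l$. Call the experiment that yields $C$ with probability $u$ under $H_0$ the *up* experiment, and the other the *down* experiment.

For $\delta>0$ with $\delta,k\delta\le\frac12$, set

$$\alpha_1=\delta,\qquad \alpha_m=1-k\delta,\qquad \alpha_i=\tfrac12\quad(1<i<m),$$

and let $\varepsilon_i=\min\{\alpha_i,\beta_i\}$. When the outcome lies in $C$, propose one step in the direction of the experiment just used. In state $i$, accept the step with probability $\varepsilon_i/\alpha_i$ if that experiment was $A$, and $\varepsilon_i/\beta_i$ if it was $B$. In all other cases, or if the step would leave $\{1,\dots,m\}$, stay in place.

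Under $H_0$, the permitted steps up and down from state $i$ have probabilities $\varepsilon_iu$ and $\varepsilon_id$. State $m$ is accessible from every state, so the long-run frequencies are given by the unique stationary distribution. This distribution is proportional to

$$w_i=u^{i-1}d^{m-i}/\varepsilon_i\qquad(0^0=1), \tag{14}$$

since $w_i\varepsilon_iu=w_{i+1}\varepsilon_{i+1}d$. Under $H_1$, state 1 is accessible from every state, and (14) holds with $u$ and $d$ exchanged.

As $\delta\to0$, the mass concentrates on states 1 and $m$, which in the limit use $B$ and $A$, respectively. Hence

$$r_0\to\frac{u^{m-1}}{u^{m-1}+kd^{m-1}},\qquad r_1\to\frac{ku^{m-1}}{ku^{m-1}+d^{m-1}}. \tag{15}$$

Letting $d/u\to1/l$ gives (13).

If $l=\infty$, this already shows $\sup r=1$. If $l<\infty$, the coordinates of (13) have odds $K/k$ and $kK$. As $k$ varies, (13) therefore runs through every point of the open unit square at which (7) is an equality. Remark 2 now settles the first case of (11). In the second case, always using the experiment favored by the prior attains $r^*$. ∎

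For finite $l$, Theorems 2 and 4 also show that equality in (7) describes the optimal operating characteristic in the sense of Neyman and Pearson.

*Example*

An optimal machine need not exist, and randomization may be necessary to approach $r^*$. Take $m=2$ and equal priors. Let $\mathcal P_0$ be a fair coin and let $\mathcal P_1$ always give tails, so that $r^*=1$.

A machine with $r=1$ must have one state that always uses $A$ and is absorbing under $H_0$, and another that always uses $B$ and is absorbing under $H_1$. In each of these situations the fair coin is being tossed, so neither outcome can cause a move. The machine therefore never moves under either hypothesis, and $r=\frac12$, a contradiction. Thus $r^*$ is not attained. Only finitely many deterministic two-state machines exist for this problem, so their values are bounded away from $r^*$.

## V. Conclusions

Theorems 2–4 recover the solution in [1] for arbitrary outcome distributions and priors. The proof has the following features.

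1) The passage from one trial to the long run is the single inequality (8). It replaces the sorting of states, the flow argument, the chaining of successive gaps, and the analysis of reducible automata.

2) The upper bound never examines the transition graph. Transient states, periodicity, and multiple recurrent classes require no separate cases, and no trees or forests are counted.

3) The exponent $m-1$ is the degree of a cofactor. The square in (7) appears because the comparison is made once in each direction.

4) For finite $l$, inequality (10) holds at every discount factor $0<z<1$. Hence $r^*$ also bounds the discounted proportion of successes. Sharpness at a fixed discount factor is not claimed.

5) If (5) is replaced by $Q_0\le aQ_1$ and $Q_1\le bQ_0$, with $1<a,b<\infty$, the same proof gives (7) with $(ab)^{m-1}$ in place of $K^2$. Reading $\alpha_i$ as the probability of deciding $H_0$ in state $i$, this is the hypothesis-testing inequality of [5], which is used for general families of experiments in [1, eq. (99)].
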